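# The price of noise in online maximization of a submodular function minus a modular function

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the online maximization of $f-c$, where $f$ is monotone submodular, $c$ is a modular cost, and $f$ is seen only through adversarial $\varepsilon$-multiplicative noise. The known bicriteria guarantee for $n$ elements is void once $\varepsilon n\ge 1/2$. We show that in adversarial order the best deterministic algorithm loses a factor of about $2+\varepsilon n$, whereas the best randomized algorithm loses $\Theta(\sqrt{1+\varepsilon n})$. We also find the leading constant of the latter. Both bounds are attained with one query per element and cannot be beaten with unlimited queries. With an exact oracle, our hardness result shows that the ratio $(\frac12,1)$ is optimal for randomized algorithms, which settles an open question. Random arrival order tolerates exponentially more noise: if queries are unlimited, the optimal ratio $(1-\mathrm e^{-1},1)$ survives every noise level $o(1/\log n)$.

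**Keywords** Submodular minus modular · Multiplicative noise · Online algorithm · Bicriteria algorithm · Random order

## 1 Introduction

Submodular functions model benefits with diminishing returns. Let $G$ be a set of $n\ge2$ elements. For $f:2^G\to\mathbb R$, write $f_A(B)=f(A\cup B)-f(A)$, and identify an element with its singleton. The function $f$ is *submodular* if $f_A(e)\ge f_B(e)$ whenever $A\subseteq B$ and $e\notin B$. It is *monotone* if all $f_A(e)\ge0$, and *normalized* if $f(\emptyset)=0$. Throughout, $f$ has these three properties.

In team formation and procurement each element also has a cost $c(e)\ge0$, and the goal is to maximize the *profit* $f(S)-c(S)$, where $c(S)=\sum_{e\in S}c(e)$. We call an algorithm *$(\alpha,\beta)$-competitive* if its output $S$ satisfies
$$\mathbb E[f(S)-c(S)]\ge\alpha f(O)-\beta c(O)\qquad\text{for all }O\subseteq G.$$
We take $\beta>0$ and $\alpha\le\min\{1,\beta\}$, since the cases $c=0$ and $c=f$ exclude larger $\alpha$. Earlier papers often require the inequality only for a maximizer $S^*$ of $f-c$. Writing $\alpha f-\beta c=\beta(f-c)-(\beta-\alpha)f$ gives
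$$\alpha f(S^*)-\beta c(S^*)\ge\alpha f(O)-\beta c(O)-\beta\big(f(G)-f(O)\big).\tag{1}$$
The hardness proofs for Theorems 1 and 3 use sets with $f(O)=f(G)$, so they also apply to this weaker requirement.

The benefit is often only estimated. We are then given an arbitrary function $F$ with $(1-\varepsilon)f\le F\le(1+\varepsilon)f$, where $0\le\varepsilon<1$. Put
$$H=\frac F{1+\varepsilon},\qquad\delta=\frac{2\varepsilon}{1-\varepsilon},\qquad\lambda=(n-1)\delta .$$
The noise condition is equivalent to
$$H\le f\le(1+\delta)H.\tag{2}$$

In the online problem the elements arrive as $e_1,\dots,e_n$. When $e_i$ arrives, the algorithm learns $c(e_i)$, may query $F$ on subsets of $\{e_1,\dots,e_i\}$, and accepts or rejects $e_i$ for good. It knows $n$ and $\varepsilon$. The instance, including $F$, is fixed before any random choice is made.

Gong et al. (2023) studied this problem and gave the ratio $\big(\frac{(1-\varepsilon-2\varepsilon n)(1-\varepsilon)}{2+2\varepsilon+4\varepsilon n},1\big)$. This leaves open whether the dependence on $\varepsilon n$ is necessary and what can be achieved at larger noise. Even for $\varepsilon=0$, the optimality of $(\frac12,1)$ is described as a long-standing open question by Deng et al. (2024).

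**Our contribution** For fixed $n,\varepsilon,\beta$, let $\alpha_{\rm det}$ and $\alpha_{\rm rand}$ be the suprema of the values $\alpha$ achieved by deterministic and randomized algorithms in adversarial order. Let $\alpha_{\rm ro}$ be the supremum for randomized algorithms in uniformly random order. These definitions place no limit on time or queries. For $\beta=1$ and $\varepsilon\le\frac12$ we prove the following, with limits taken as $n\to\infty$.

1. Deterministic algorithms satisfy $2+\frac{\varepsilon n}{1-\varepsilon}\le\frac1{\alpha_{\rm det}}\le2+\frac{\varepsilon(n+1)}{1-\varepsilon}$ (Theorem 1).
2. Randomized algorithms satisfy $\frac1{\alpha_{\rm rand}}=\Theta(\sqrt{1+\varepsilon n})$. If $\varepsilon n\to\infty$, then $\frac1{\alpha_{\rm rand}}\sim\sqrt{\frac{\varepsilon n}{2(1-\varepsilon)}}$ (Theorems 2 and 3).
3. We have $\alpha_{\rm rand}\to\frac12$ if and only if $\varepsilon n\to0$. In particular, $(\frac12,1)$ is optimal without noise (Corollary 1).
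4. We have $\alpha_{\rm ro}\to1-\mathrm e^{-1}$ whenever $\varepsilon\log n\to0$ (Theorem 4).

The first three results are proved for every $\beta$.

## 2 Related work

**Exact oracles** Offline, the ratio $(1-\mathrm e^{-1},1)$ is due to Sviridenko et al. (2017). Feldman (2021) and Harshaw et al. (2019) obtained it with time-dependent weights on $f$, which we use in Section 6. Online, Nikolakaki et al. (2021) achieved $(\frac12,1)$ by accepting an element when its marginal gain exceeds twice its cost. Algorithm 1 builds on their rule.

**Noisy oracles** Under a cardinality constraint $k$, Horel and Singer (2016) showed that greedy tolerates noise $O(1/k)$, and that noise polynomially larger than $n^{-1/2}$ defeats polynomially many queries. We borrow their device of hiding small weights behind a common offset. Independent random noise is a different model (Hassidim and Singer 2017; Bhawalkar et al. 2025). To our knowledge, the bound of Gong et al. (2023) was the best one for our problem.

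**Hardness** Kapralov et al. (2013) proved a barrier of $\frac12$ for online submodular welfare, assuming $\mathrm{NP}\ne\mathrm{RP}$. Hiding one optimal element in each round of indistinguishable elements, as we do in Section 5, appears in the streaming bounds of Feldman et al. (2020).

**Random order** Kesselheim and Tönnis (2017) analyzed repeated optimization over the observed prefix. Abdi et al. (2026) showed that $1-\mathrm e^{-1}$ is the optimal ratio for an exact oracle and a large cardinality bound. Section 6 uses their comparison with the run in which one element is absent, and their hard instance. What is new there is the tolerance to noise. Passing to a Bayesian problem by minimax duality is familiar from bandit optimization (Bubeck et al. 2015).

## 3 The optimal deterministic bicriteria algorithm under noise

In this section the order is adversarial. Algorithm 1 keeps a certified lower bound $h_i$ on the value of its solution. It pays for increases of this bound, and adds a premium for value that the noise may be hiding.

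**Algorithm 1** The deterministic online algorithm for $f-c$ under noise

**Input:** Oracle $H$, costs $c$, parameters $\theta,\gamma\ge0$. **Output:** Set $T$.

1. Set $T_0:=\emptyset$ and $h_0:=0$.
2. When $e_i$ arrives, set $a_i:=\max\{0,H(T_{i-1}\cup e_i)-h_{i-1}\}$.
   - If $c(e_i)\le\theta a_i+\gamma h_{i-1}$, set $T_i:=T_{i-1}\cup e_i$ and $h_i:=h_{i-1}+a_i$.
   - Otherwise set $T_i:=T_{i-1}$ and $h_i:=h_{i-1}$.
3. Return $T:=T_n$.

Let $u_i=(1+\delta)a_i+\delta h_{i-1}$.

**Lemma 1** *We have $f_{T_{i-1}}(e_i)\le u_i$ for all $i$. Moreover, $\sum_{e_i\in T}a_i\le f(T)$ and $\sum_{i=1}^nh_{i-1}\le(n-1)f(T)$.*

*Proof* After an acceptance, $h_i=\max\{h_{i-1},H(T_i)\}$. Induction and (2) therefore give $h_i\le f(T_i)\le f(T)$. The two sums are bounded because $\sum_{e_i\in T}a_i=h_n$ and $h_0=0$. For the first claim, combine $f(T_{i-1}\cup e_i)\le(1+\delta)(h_{i-1}+a_i)$ with $f(T_{i-1})\ge h_{i-1}$. □

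**Theorem 1** *For all $n,\varepsilon,\beta$,*
$$1+\frac{1+\delta}\beta+\frac{(n-2)\delta}{1+\beta}\ \le\ \frac1{\alpha_{\rm det}}\ \le\ 1+\frac{1+\delta}\beta+\frac{(n-1)\delta}{1+\beta}.$$

*Proof* In both parts, put $\theta=\alpha(1+\delta)/\beta$ and $\gamma=\alpha\delta/(1+\beta)$, so that $\alpha\delta-\beta\gamma=\gamma$.

First let $1/\alpha$ equal the right-hand side, and run Algorithm 1. A rejected element satisfies $\alpha u_i-\beta c(e_i)\le\gamma h_{i-1}$. By Lemma 1 and submodularity, $f(O)\le f(T)+\sum_{e_i\in O\setminus T}u_i$. Hence
$$\alpha f(O)-\beta c(O)\le\alpha f(T)+\gamma\sum_{e_i\notin T}h_{i-1}.$$
The acceptance rule gives $c(T)\le\theta f(T)+\gamma\sum_{e_i\in T}h_{i-1}$. Adding the two inequalities,
$$\alpha f(O)-\beta c(O)+c(T)\le\big(\alpha+\theta+(n-1)\gamma\big)f(T)=f(T).$$

Conversely, take a deterministic $(\alpha,\beta)$-competitive algorithm with $\alpha>0$. For $z\in\{0,\delta\}^n$ and $A\neq\emptyset$, define
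$$f(A)=1+\sum_{e_i\in A}z_i,\qquad H(A)=f(A)-z_{\max\{i:\,e_i\in A\}}.$$
Condition (2) holds because $H(A)\ge1$. No answer available at time $i$ depends on $z_i$, so we may choose $z_i$ after the decision on $e_i$.

Give $e_1$ any cost below $\theta$. If it is rejected, set $z_1=\delta$, and give every later element weight $0$ and cost $1$. The profit is then at most $0$, while $\alpha f(e_1)-\beta c(e_1)>0$. So $e_1$ must be accepted, and we set $z_1=0$.

For $1<i<n$, let $c(e_i)=\gamma$. Set $z_i=\delta$ if $e_i$ is rejected, and $z_i=0$ otherwise. Finally let $c(e_n)=z_n=0$. If $d$ of the middle elements are rejected, the profit is $1-c(e_1)-(n-2-d)\gamma$. Let $O$ consist of these $d$ elements and $e_n$. Then $\alpha f(O)-\beta c(O)=\alpha+d\gamma$, so $1\ge\alpha+c(e_1)+(n-2)\gamma$. Letting $c(e_1)\to\theta$ completes the proof. □

## 4 The randomized bicriteria algorithm under noise

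The adversary above makes an element valuable exactly when it is rejected. A randomized algorithm can guard against this by buying a doubtful element with probability about $\alpha$. The premium then falls from order $\alpha$ to order $\alpha^2$. We keep the sampled elements out of later queries, so their value does not amplify the noise.

**Algorithm 2** The randomized online algorithm for $f-c$ under noise

**Input:** Oracle $H$, costs $c$, target $(\alpha,\beta)$, parameter $s\in(0,1]$, and $K=\frac{(1+s)^2}{4s}$. **Output:** Set $S$.

1. Run Algorithm 1 with $\theta=K\alpha(1+\delta)/\beta$ and $\gamma=0$. Start with $R:=\emptyset$.
2. Whenever it rejects $e_i$, add $e_i$ to $R$ with probability $q_i:=\max\{0,\alpha-\beta c(e_i)/u_i\}$, where $q_i:=0$ if $u_i=0$.
3. Return $S:=T\cup R$.

The set $T$ and the numbers $q_i$ are not random. The next two lemmas bound the value and the cost of the sample.

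**Lemma 2** *For every $O\subseteq G$, we have $\mathbb Ef(S)\ge(1-\alpha)f(T)+\alpha f(O)-\beta c(O)$.*

*Proof* For $e_i\in O\setminus T$, let $m_i$ be the marginal gain of $e_i$ with respect to $T\cup(O\cap\{e_1,\dots,e_{i-1}\})$. Then $0\le m_i\le u_i$, so $(\alpha-q_i)m_i\le\beta c(e_i)$. Also $\sum m_i=f_T(O)\ge f(O)-f(T)$. By monotonicity and submodularity, $f(S)\ge f(T)+\sum_{e_i\in O\cap R}m_i$. Therefore
$$\mathbb Ef(S)\ge f(T)+\sum_{e_i\in O\setminus T}q_im_i\ge f(T)+\alpha\big(f(O)-f(T)\big)-\beta c(O).\qquad\square$$

**Lemma 3** *We have $\mathbb Ec(R)\le\frac{(1+s)^2\lambda\alpha^2}{4\beta}f(T)$.*

*Proof* Let $e_i\notin T$ have $q_i>0$, and put $y=\beta c(e_i)/(\alpha u_i)$. Then $q_ic(e_i)=\alpha^2y(1-y)u_i/\beta$.

Rejection by Algorithm 1 means $yu_i>K(1+\delta)a_i$. By the definition of $u_i$, this gives $(1-y/K)u_i\le\delta h_{i-1}$. Moreover,
$$\frac{(1+s)^2}4\Big(1-\frac yK\Big)-y(1-y)=\Big(y-\frac{1+s}2\Big)^2\ge0 .$$
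Thus $q_ic(e_i)\le\frac{(1+s)^2\alpha^2}{4\beta}\delta h_{i-1}$. Summing and applying Lemma 1 proves the claim. □

**Theorem 2** *For every $s\in(0,1]$, Algorithm 2 makes $n$ queries and is $(\alpha,\beta)$-competitive for*
$$\frac1\alpha=1+\frac{(1+s)^2(1+\delta)}{4s\beta}+\frac{1+s}2\sqrt{\frac\lambda\beta}.$$

*Proof* Put $A=1+K(1+\delta)/\beta$ and $B=\frac{1+s}2\sqrt{\lambda/\beta}$, so that $\alpha(A+B)=1$. Lemma 1 gives $c(T)\le\theta f(T)$. Together with Lemmas 2 and 3, this yields
$$\mathbb E[f(S)-c(S)]\ge\alpha f(O)-\beta c(O)+(1-\alpha A-\alpha^2B^2)f(T).$$
The last coefficient equals $\alpha B(1-\alpha B)\ge0$. □

## 5 The hardness for randomized algorithms with and without noise

We construct a random instance with two stages. The first hides valuable elements by symmetry, and the second hides them by noise.

Fix integers $m\ge0$ and $N\ge1$ with $mN<n$, and reals $\eta,b>0$. Put $r=\mathrm e^{-\eta}$. First come rounds $G_1,\dots,G_m$ of $N$ elements each. Each round $G_t$ contains a *secret* element $o_t$, chosen uniformly and independently. The remaining $n-mN$ elements are called *late*. Let $k_t(A)$ count the non-secret elements of $A$ in rounds $1,\dots,t$, with $k_0=0$ and $k_{m+1}=k_m$.

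For $t\le m$, put $w_t=(1-r)r^{t-1}$, and let
$$\ell_t(x)=r^{bt}\big(1+\eta(bt-x)\big)$$
be the tangent to $r^x$ at $x=bt$. Define $\psi_t(x)=\ell_t(x)$ for $x\le bt$ and $\psi_t(x)=r^x$ for $x\ge bt$. Put $w_{m+1}=r^m$ and $\psi_{m+1}=0$. Now let
$$g_t(A)=\begin{cases}0&\text{if }t\le m\text{ and }o_t\in A,\\ \psi_t(k_t(A))&\text{otherwise, if }A\text{ contains a late element},\\ r^{k_t(A)}&\text{otherwise},\end{cases}\qquad f^0(A)=1-\sum_{t=1}^{m+1}w_tg_t(A).$$

**Lemma 4** *The function $f^0$ is normalized, monotone and submodular. Its restriction to $G_1\cup\dots\cup G_t$ does not depend on $o_t,\dots,o_m$.*

*Proof* The weights sum to $1$, so $f^0(\emptyset)=0$. Both $r^x$ and $\psi_t(x)$ are non-negative, non-increasing and convex. Their difference $r^x-\psi_t(x)$ is non-negative and non-increasing.

Put $x=k_t(A)$, and consider the decrease of $g_t$ when a new element is added to $A$.

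- For $o_t$, it is $g_t(A)$.
- For an element counted by $k_t$, it is $r^x-r^{x+1}$. It becomes $\psi_t(x)-\psi_t(x+1)$ once $A$ has a late element, and $0$ once $o_t\in A$.
- For a late element, it is $r^x-\psi_t(x)$. It becomes $0$ once $A$ contains $o_t$ or a late element.
- For any other element, it is $0$.

By the stated properties, each decrease is non-negative and does not grow when $A$ grows. This proves the first claim.

Now let $A\subseteq G_1\cup\dots\cup G_t$ and $x=k_{t-1}(A)+|A\cap G_t|$. The terms $g_j(A)$ with $j<t$ do not involve $o_t,\dots,o_m$. The sum $\sum_{j\ge t}w_jg_j(A)$ is $r^{t-1}r^x$ if $o_t\notin A$, and $r^tr^{x-1}$ if $o_t\in A$. These two values are equal. □

Define
$$M=1-\sum_{t=1}^mw_t\ell_t(0),\qquad p_t=\eta\sum_{j=t}^mw_jr^{bj},\qquad C=\sum_{t=1}^m\Big(p_t+\frac{w_t}N\Big).$$
Thus $M$ is the $f^0$-value of a single late element.

**Lemma 5** *If a randomized algorithm is $(\alpha,\beta)$-competitive in adversarial order, then*
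$$\alpha\le\beta C+\Big(1-\frac{(n-mN-1)\delta\alpha^2}{4\beta}\Big)M.$$

*Proof* Put $\rho=\alpha/(2\beta)$. Each element of $G_t$ costs $p_t+w_t/N$, and the first late element is free. All these elements have weight $z_e=0$. Every other late element costs $\rho\delta M$. Independently, it has weight $z_e=\delta M$ with probability $\rho$, and weight $0$ otherwise.

Let $f(A)=f^0(A)+\sum_{e\in A}z_e$. Obtain $H(A)$ from $f(A)$ by subtracting the weight of the last-arriving element of $A$. If that weight is nonzero, then $A$ contains a late element and $H(A)\ge M$. Hence (2) holds.

For $t\le m$ we have $g_t(A)\ge\ell_t(k_t(A))-\mathbf 1[o_t\in A]$. Also $g_{m+1}\ge0$. The output $S$ therefore satisfies
$$f(S)\le M+\sum_{t=1}^m\big(p_t|S\cap G_t|+w_t\mathbf 1[o_t\in S]\big)+\sum_{e\in S}z_e.\tag{3}$$
By Lemma 4, $S\cap G_t$ is independent of $o_t$, so $\Pr[o_t\in S]=\mathbb E|S\cap G_t|/N$. By the definition of $H$, the decision on $e$ is independent of $z_e$. Taking expectations in (3) gives $\mathbb E[f(S)-c(S)]\le M$.

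Let $O$ consist of the secret elements, the first late element and all elements with $z_e>0$. Then $f^0(O)=1$ and $f(O)=f(G)$. Moreover,
$$\mathbb E[\alpha f(O)-\beta c(O)]=\alpha-\beta C+(n-mN-1)\,\delta M\,\rho(\alpha-\beta\rho).$$
This is at most $M$, and $\rho(\alpha-\beta\rho)=\alpha^2/(4\beta)$. □

**Theorem 3** *For all $n,\varepsilon,\beta$,*
$$\frac1{\alpha_{\rm rand}}\ge\frac12+\frac12\sqrt{1+\frac\lambda\beta}.$$
*Suppose further that $\beta$ is fixed, $n\to\infty$, $\lambda\to\lambda_0<\infty$ and $\alpha_{\rm rand}\to\alpha_0$. Then $\mu=\lambda_0\alpha_0^2/(4\beta)$ is less than $1$, and*
$$\frac1{\alpha_0}\ge\frac1\beta+\frac1{1-\mu}.$$

*Proof* For $m=0$ we have $M=1$ and $C=0$. Lemma 5 then reads $\alpha+\lambda\alpha^2/(4\beta)\le1$, which is the first claim. Since $\alpha_0>0$ by Theorem 2, it also shows that $\mu<1$.

For fixed $m,N,\eta,b$, Lemma 5 gives $\alpha_0\le\beta C+(1-\mu)M$. Let $N\to\infty$, then $m\to\infty$, and then $\eta\to0$. As $\sum_tp_t=\sum_j\eta j\,w_jr^{bj}$, we obtain
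$$C\to\int_0^\infty x\,\mathrm e^{-(1+b)x}dx=\frac1{(1+b)^2},\qquad M\to1-\int_0^\infty(1+bx)\,\mathrm e^{-(1+b)x}dx=\frac{b^2}{(1+b)^2}.$$
The choice $b=\beta/(1-\mu)$ yields $\alpha_0\le\beta/(1+b)$, which is the second claim. □

**Corollary 1** *Fix $\beta$, let $\varepsilon\le\frac12$, and let $n\to\infty$. Then $1/\alpha_{\rm rand}=\Theta(\sqrt{1+\varepsilon n})$. If $\varepsilon n\to\infty$, then $1/\alpha_{\rm rand}\sim\frac12\sqrt{\lambda/\beta}$. Finally, $\alpha_{\rm rand}\to\frac\beta{1+\beta}$ if and only if $\varepsilon n\to0$.*

*Proof* Compare Theorem 3 with Theorem 2, using $s=\lambda^{-1/4}$ when $\lambda\to\infty$ and $s=1$ otherwise. For the last claim, pass to subsequences on which $\lambda$ and $\alpha_{\rm rand}$ converge, allowing $\lambda\to\infty$. □

**Remark** In the procurement model of Deng et al. (2024), $f$ is known in advance and only the costs are revealed online. The noise-free bound holds there too, even for coverage functions.

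Take as elements the non-root vertices of a complete $N$-ary tree of depth $m$, arriving level by level. Attach to each vertex $v$ an independent event $B_v$ of probability $1-r$. Let $v$ cover $B_v$ minus the events of its proper non-root ancestors, and let $f$ be the covered probability. Choose a uniform path $o_0,\dots,o_m$ from the root. The children of $o_{t-1}$ form $G_t$ and have the costs above. All other elements cost $1$, so they never increase the profit.

On $\bigcup_tG_t$ this function equals $f^0$, and the costs up to level $t$ are independent of $o_t$. The expected profit is thus at most $M$, by (3). The path has value $1-r^m$ and cost $C$, so (1) gives $\alpha\le\beta C+M+2\beta r^m$. The same limits with $b=\beta$ yield $\alpha\le\beta/(1+\beta)$.

## 6 The bicriteria algorithm with random arrival order under noise

In this section the order is uniformly random and $\beta=1$. The noise may now be far larger than a typical marginal gain, so measured gains are of little use. We reduce to a known prior and use posterior expected gains instead. Over a batch of later arrivals, these add up to at least the true gain of the batch, with only one noise error for the whole batch. The algorithm cannot wait for that batch, but a supermartingale argument shows that waiting would rarely raise its estimates.

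Fix $0<\eta\le\frac1{20}$, and put
$$\alpha=1-\mathrm e^{-1}-8\eta,\qquad\zeta=\frac\eta{12n},\qquad J=\lceil20\eta^{-3}\ln(1/\zeta)\rceil,\qquad\pi=\frac\eta J .$$
Until Theorem 4 we assume $2\delta\le\eta\pi$. An *instance* is a tuple $(f,H,c,O)$. We may assume that the names of the elements are visible, since an algorithm can assign names at random.

**Lemma 6** *Suppose that for every finitely supported distribution of instances and every $\xi>0$, some algorithm satisfies $\mathbb E[f(S)-c(S)]\ge\mathbb E[\alpha f(O)-c(O)]-\xi$. Then an $(\alpha,1)$-competitive algorithm exists.*

*Proof* A history consists of the arrivals so far, their costs, the values of $H$ on their subsets, and the earlier decisions. Every randomized algorithm is equivalent to a map from histories to conditional acceptance probabilities. These maps form a compact space in the product topology. The guarantee for one instance involves finitely many coordinates and defines a closed subset.

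It therefore suffices to satisfy any finite family of instances. Such a family has finitely many histories, so we obtain a finite zero-sum game with payoff $\mathbb E[f(S)-c(S)]-\alpha f(O)+c(O)$. By the hypothesis and the minimax theorem, its value is non-negative. □

Fix such a distribution. Call $e$ *cheap* if $c(e)\le\frac34H(e)$. Since $\alpha(1+\delta)\le\frac34$, deleting other elements from $O$ does not decrease $\alpha f(O)-c(O)$. So we assume that all elements of $O$ are cheap. Put
$$V=\mathbb Ef(O),\qquad W=\mathbb Ec(O),\qquad P=\mathbb E\sum_{e\text{ cheap}}H(e).$$

Let $k=JL$ for a large integer $L$. Each element receives an independent uniform *slot* in $\{1,\dots,k\}$. Online, this is done by drawing $n$ slots and assigning them in sorted order. Each element is also marked as a *probe*, independently with probability $\eta$.

The *record* $\Sigma_t$ lists the probes and the accepted elements with slot at most $t$. It includes their slots, marks and costs, and the values of $H$ on all their subsets. Let $S_t$ be the set accepted by the end of slot $t$.

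Write $\Sigma^e_t$ and $S^e_t$ for the same objects in the run where $e$ never arrives and all other slots and marks are unchanged. The instance and this run are jointly independent of the slot and mark of $e$. Let $\mathcal G^e_t$ be the $\sigma$-field generated by $\Sigma^e_t$, by $c(e)$, and by the values $H(A\cup e)$ for all sets $A$ of elements recorded in $\Sigma^e_t$. Define
$$Y^e_t=\mathbb E\big[f_{S^e_t}(e)\mid\mathcal G^e_t\big].$$
We regard $Y^e_t$ as a function of the listed data, equal to $0$ on data of probability zero.

**Algorithm 3** The random-order algorithm for a known distribution of instances

**Input:** Oracle $H$, costs $c$, and weights $w_t=(1-\eta)(1-\frac1k)^{k-t}$. **Output:** Set $S_k$.

1. For $t=0,\dots,k-1$, treat each element $e$ of slot $t+1$ as follows.
   - If $e$ is a probe, record and reject it.
   - Otherwise, if $w_{t+1}Y^e_t>c(e)$, record and accept it.
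   - Otherwise, reject it without recording it.
2. Return $S_k$.

The definition is by induction on $t$, since $Y^e_t$ depends only on the rules for slots up to $t$. When $e$ arrives in slot $t+1$ we have $\Sigma_t=\Sigma^e_t$, so the rule is online.

For $t\le k-L$, let $Q_t$ be the set of probes with slots in $(t,t+L]$. Then $\Pr[e\in Q_t]=\pi$. Let $\mathcal H^e_t$ be generated by $\Sigma^e_t$, the set $Q_t\setminus e$, and the restrictions of $c$ and $H$ to the union of $Q_t\cup e$ with the elements recorded in $\Sigma^e_t$. Define
$$X^e_t=\mathbb E\big[f_{S^e_t}(e)\mid\mathcal H^e_t\big].$$

**Lemma 7** *Almost surely, every $B\subseteq Q_t$ satisfies $\sum_{e\in B}X^e_t\ge f_{S_t}(B)-2\delta f(S_t\cup B)$.*

*Proof* Let $\bar f$ be the conditional expectation of $f$ given $\Sigma_t$, the set $Q_t$, and the restrictions of $c$ and $H$ to the union of $Q_t$ with the recorded elements. On the event $e\in Q_t$, these data coincide with those generating $\mathcal H^e_t$. That event is independent of the instance and of the other slots and marks. Hence $X^e_t=\bar f_{S_t}(e)$ for all $e\in Q_t$.

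The function $\bar f$ is submodular, and it satisfies (2) on subsets of $S_t\cup Q_t$. Therefore
$$\sum_{e\in B}X^e_t\ge\bar f_{S_t}(B)\ge H(S_t\cup B)-(1+\delta)H(S_t)\ge(1-\delta)f(S_t\cup B)-(1+\delta)f(S_t).$$
Monotonicity of $f$ completes the proof. □

Order $G$ by names, and let $O_{<e}$ be the part of $O$ before $e$. Put $v_e(A)=f_{A\cup O_{<e}}(e)$ for $e\in O$, and $v_e(A)=0$ otherwise. Write $v_e=v_e(\emptyset)$. Then $\sum_ev_e(A)=f_A(O)$ and $0\le v_e(A)\le v_e$.

Let $D^e_t$ be the indicator of the *jump* $X^e_t>(1+\eta)Y^e_t+\eta\zeta H(e)$. Put $\nu_t=\sum_e\mathbb E[v_eD^e_t]$ for $t\le k-L$, and $\nu_t=0$ for larger $t$.

**Lemma 8** *We have $\frac1k\sum_{t=0}^{k-1}\nu_t\le\eta V+2\zeta P$.*

*Proof* Fix $e$ and $s\in\{0,\dots,L-1\}$, and condition on $c(e)$ and $H(e)$. If $H(e)=0$ there are no jumps, so assume $H(e)>0$. We have $\mathcal G^e_t\subseteq\mathcal H^e_t\subseteq\mathcal G^e_{t+L}$, and $f_{S^e_t}(e)$ is non-increasing in $t$. Thus
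$$Y^e_s,\ X^e_s,\ Y^e_{s+L},\ X^e_{s+L},\ \dots$$
is a supermartingale. Adding $\zeta H(e)$ to each term gives a supermartingale $(Z_j)$ with values in $[\zeta H(e),3H(e)]$. Each jump is a step with $Z_{j+1}>(1+\eta)Z_j$. Let $U_j$ count such steps up to index $j$, and let $U$ be their total number.

Put $\kappa=\ln\frac{1+\eta/2}{\sqrt{1+\eta}}\ge\eta^2/10$. For all $x>0$,
$$\sqrt x\,\mathrm e^{\kappa\mathbf 1[x>1+\eta]}\le\frac{1+x}2 .$$
Taking $x=Z_{j+1}/Z_j$ shows that $\sqrt{Z_j}\,\mathrm e^{\kappa U_j}$ is a supermartingale. Hence $\mathbb E\,\mathrm e^{\kappa U}\le\sqrt{3/\zeta}$. Since $\kappa\eta J\ge2\ln(1/\zeta)$, Markov's inequality gives $\Pr[U>\eta J]\le\zeta^2\sqrt{3/\zeta}\le\zeta$.

There are at most $J$ jumps in this sequence. Also $v_e\le2H(e)$, and $v_e=0$ unless $e$ is cheap. Removing the conditioning and summing over $e$ gives
$$\sum_{t\equiv s\ (\mathrm{mod}\ L)}\nu_t\le\eta JV+2\zeta JP.$$
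Now sum over $s$. □

Put $\phi_t=\mathbb Ef(S_t)$ and $\Psi_t=\sum_e\mathbb E\max\{0,w_{t+1}Y^e_t-c(e)\}$.

**Lemma 9** *For $t\le k-L$,*
$$(1-\eta)\Psi_t\ge w_{t+1}(V-\phi_t)-W-4\eta V-\eta\phi_k-\nu_t-\zeta P.$$

*Proof* Let $B=\{e\in O\cap Q_t:D^e_t=0\}$. For $e\in B$ we have $Y^e_t\ge X^e_t/(1+\eta)-\zeta H(e)$. The event $e\in Q_t$ is independent of the instance and the run without $e$, so
$$\pi\Psi_t\ge\mathbb E\sum_{e\in B}\big(w_{t+1}Y^e_t-c(e)\big)\ge\frac{w_{t+1}}{1+\eta}\,\mathbb E\sum_{e\in B}X^e_t-\pi(W+\zeta P).\tag{4}$$

If $e$ is not a probe, then either $e\in S_t$ and $v_e(S_t)=0$, or $S_t=S^e_t$. Thus $v_e(S_t)\le v_e(S^e_t)+v_e\mathbf 1[e\text{ is a probe}]$. It follows that
$$\sum_e\mathbb Ev_e(S^e_t)\ge\mathbb Ef_{S_t}(O)-\eta V\ge V-\phi_t-\eta V.$$
By submodularity and the same independence,
$$\mathbb Ef_{S_t}(B)\ge\mathbb E\sum_{e\in Q_t}\big(v_e(S^e_t)-v_eD^e_t\big)\ge\pi(V-\phi_t-\eta V-\nu_t).$$
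Moreover, $2\delta\,\mathbb Ef(S_t\cup B)\le\eta\pi(V+\phi_k)$. Lemma 7 now gives
$$\mathbb E\sum_{e\in B}X^e_t\ge\pi(V-\phi_t-2\eta V-\eta\phi_k-\nu_t).$$
Substitute this into (4) and multiply by $(1-\eta)/\pi$. The claim follows from $w_{t+1}\le1$ and $\frac{1-\eta}{1+\eta}(V-\phi_t)\ge V-\phi_t-2\eta V$. □

**Theorem 4** *If $\delta\le\eta^2/(2J)$, there is a $(1-\mathrm e^{-1}-8\eta,1)$-competitive algorithm in random order. Moreover, if $n\to\infty$ and $\varepsilon\log n\to0$, then $\alpha_{\rm ro}\to1-\mathrm e^{-1}$.*

*Proof* The constants in $O(\cdot)$ below may depend on $n$ and the distribution, but not on $k$. An element is a non-probe of slot $t+1$ with probability $(1-\eta)/k$. Two elements share this slot with probability $O(k^{-2})$. Conditioning on $\mathcal G^e_t$ for each $e$ therefore gives
$$w_{t+1}(\phi_{t+1}-\phi_t)-\mathbb Ec(S_{t+1}\setminus S_t)\ge\frac{1-\eta}k\Psi_t-O(k^{-2}).$$
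For $t\le k-L$ we apply Lemma 9. For the remaining $L-1$ indices its inequality holds after subtracting a further $V$ from the right side, because $\Psi_t\ge0$. This costs at most $V/J\le\eta V$ in total.

Since $w_t=(1-\frac1k)w_{t+1}$, the terms in $\phi_t$ telescope. Also $\frac1k\sum_tw_{t+1}\ge1-\mathrm e^{-1}-\eta$. Summing over $t$ and using Lemma 8,
$$(1-\eta)\phi_k-\mathbb Ec(S_k)\ge(1-\mathrm e^{-1}-7\eta)V-W-\eta\phi_k-3\zeta P-O(1/k).$$
So Algorithm 3 has expected profit at least $(1-\mathrm e^{-1}-7\eta)V-W-3\zeta P-O(1/k)$.

With probability $\eta$, use instead the rule that accepts the first arrival if it is cheap and accepts nothing else. This rule earns at least $P/(4n)$, and $\eta P/(4n)=3\zeta P$. The mixture therefore earns at least $\alpha V-W-O(1/k)$. Lemma 6 proves the first claim. For fixed $\eta$ we have $J=O(\log n)$, so $\liminf\alpha_{\rm ro}\ge1-\mathrm e^{-1}$ when $\varepsilon\log n\to0$.

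For the reverse inequality, we add costs to the sparse-group instance of Abdi et al. (2026), which they adapt from work of Udwani and Wajc. Fix $d\ge2$, and let $\Gamma=\lceil n^{1+1/d}\rceil$. Each element costs $1/(\mathrm ed)$ and has an independent uniform type $(g,j)\in[\Gamma]\times[d]$. For uniform $\omega\in[d]^\Gamma$, let $F(A)=f(A)$ be the probability that $\omega_g=j$ for some type $(g,j)$ in $A$.

If the number of elements were Poisson with mean $n/2$, the groups $g$ would contain all $d$ types independently, each with probability $(1-\mathrm e^{-n/(2\Gamma d)})^d=\Omega(1/n)$. This Poisson number is at most $n$ with probability $1-o(1)$, and $\Gamma/n\to\infty$. So with probability $1-o(1)$ some set $O$ has $f(O)=1$ and $c(O)=\mathrm e^{-1}$.

Accepting more than $3d$ elements gives negative profit. Each of the first $3d$ accepted elements is followed by a member of its group with probability at most $n/\Gamma=o(1)$. The expected profit is therefore at most
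$$\max_{x\ge0}\Big\{1-\big(1-\tfrac1d\big)^x-\frac x{\mathrm ed}\Big\}+o(1).$$
The maximum tends to $1-2\mathrm e^{-1}$ as $d\to\infty$. Hence $\limsup\alpha_{\rm ro}\le1-\mathrm e^{-1}$. □

For still larger noise, the argument of Kesselheim and Tönnis (2017) gives a ratio independent of $n$.

**Proposition 1** *For all $n$ and $\varepsilon$, we have $\alpha_{\rm ro}\ge\frac{1-\varepsilon}{\mathrm e(1+\varepsilon)}$.*

*Proof* By the classical secretary bound, some integer $1\le s<n$ satisfies $\frac1n\sum_{t=s+1}^n\frac s{t-1}\ge\mathrm e^{-1}$. Reject the first $s$ elements. For $t>s$, let $B_t$ maximize $\frac s{t-1}H(B)-c(B)$ over $B\subseteq\{e_1,\dots,e_t\}$, with ties broken by names. Accept $e_t$ exactly when $e_t\in B_t$.

Put $y_t=\mathbb Ef(S\cap\{e_t,\dots,e_n\})$. Given $e_{t+1},\dots,e_n$, the set $B_t$ and all later decisions are fixed, and $e_t$ is uniform among the other $t$ elements. Thus step $t$ has expected cost $\mathbb Ec(B_t)/t$, and $y_t\ge y_{t+1}+(\mathbb Ef(B_t)-y_{t+1})/t$. Unrolling this recursion,
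$$\mathbb E[f(S)-c(S)]\ge\sum_{t>s}\frac1t\,\mathbb E\Big[\frac s{t-1}f(B_t)-c(B_t)\Big]\ge\frac1n\sum_{t>s}\Big(\frac s{t-1}\cdot\frac{f(O)}{1+\delta}-c(O)\Big).$$
The last step compares $B_t$ with $O\cap\{e_1,\dots,e_t\}$, which has expected value at least $\frac tnf(O)$ and expected cost $\frac tnc(O)$. □

## 7 Conclusions

In adversarial order, the optimal noise-free ratio is $(\frac\beta{1+\beta},\beta)$, and it is preserved exactly when $\varepsilon=o(1/n)$. Beyond this point the loss is linear in $\varepsilon n$ for deterministic algorithms, and of order $\sqrt{\varepsilon n}$ for randomized ones. In random order, the optimal ratio $(1-\mathrm e^{-1},1)$ is preserved for $\varepsilon=o(1/\log n)$.

Three questions remain. Our randomized bounds differ by a constant factor when $\varepsilon n$ tends to a positive constant. Theorem 4 is an existence result whose algorithm may use exponentially many queries, so the noise tolerance of efficient random-order algorithms is not determined here. We also do not know whether the factor $\log n$ in that theorem is necessary.
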